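\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\Sc}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE\bf Balanced and unbalanced penalty schedules in the hierarchical augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical augmented Lagrangian method, recently proposed for constrained imitation learning, ranks blocks of constraints by giving each block its own penalty sequence.
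We ask which sequences may be used.
Call a schedule \emph{balanced} if every sequence has a divergent sum and the quotients of current penalty by accumulated penalty agree across blocks up to a constant factor.
We prove that the method solves every feasible, level-bounded, finite-dimensional convex problem if and only if the schedule is balanced. No monotonicity of the penalties and no Lagrange multiplier is assumed.
On compact infeasible problems with two priority levels, the higher one satisfiable, balance and a vanishing penalty ratio drive the residuals to their lexicographic minimum. Balance is again necessary when the ratio is monotone and the accumulated penalties grow by a bounded factor per step.
The schedule $(5/k,15)$ with which the method was introduced is unbalanced and fails in both senses, which disproves the convergence theorem stated for it.
\end{abstract}

\section{INTRODUCTION}
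A policy trained by imitation learning (IL) is often subject to constraints of unequal importance, such as avoiding pedestrians and limiting acceleration. With the constraints grouped into $J$ blocks, the training problem is
\begin{equation}\label{eq:P}
\underset{u\in\DD}{\mathrm{minimize}}\quad f(u)\qquad\text{s.t.}\quad C_j(u)\in\KK_j,\quad j=1,\dots,J,
\end{equation}
where $f$ is an imitation loss plus a regularizer.

The following assumptions hold unless we say otherwise. The set $\DD\subset\R^n$ is nonempty, closed and convex. The function $f:\R^n\to\R$ is convex and level bounded on $\DD$. Each $\KK_j\subset\R^{m_j}$ is a closed convex cone. With $C=(C_j)_j$ and $\KK=\prod_j\KK_j$, the set
\[
\GG=\{(u,s)\mid u\in\DD,\ s\in C(u)-\KK\}
\]
is closed and convex. We call $s$ a residual and write $\Sc=\{s\mid \exists u,\ (u,s)\in\GG\}$. This set is closed when $\DD$ is compact.

Suppose that there are two blocks: a satisfiable safety block $B$, and a lower-priority block $A$ that may conflict with it. The natural target is then the trilevel problem
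\begin{equation}\label{eq:tri}
\mathrm{minimize}\quad f(u)\qquad\text{s.t.}\quad
u\in\operatorname{argmin}\{\dist(C_A(v),\KK_A)\mid v\in\DD,\ C_B(v)\in\KK_B\}.
\end{equation}
Andrews, Carpentier and Sathya \cite{ACS} propose to reach it with an inexact augmented Lagrangian method (IALM) that has two penalty sequences $\gamma_{A,k}$ and $\gamma_{B,k}$. Their Theorem~2 asserts convergence to the solutions of \eqref{eq:tri} whenever both sequences have divergent sums, $\gamma_{A,k}/\gamma_{B,k}\to0$, the errors are small and the constraints have no recession direction. Their Remark~3 adds that feasible problems are then solved as usual. Nothing in these hypotheses limits how fast the penalties may separate. We show that such a limit exists, and we locate it.

\subsection{Related Works}
Separate penalties for separate constraints go back to Powell \cite{Powell}. With a single penalty, Rockafellar \cite{Rock76} identified the method with a dual proximal point algorithm. Its behavior under infeasibility was studied in \cite{CG} for quadratic programs and in \cite{DZ,ACT} for convex programs. The closest result to ours is that of Andrews, Carpentier and Taylor \cite{ACT}: with one penalty sequence of divergent sum, and without recession directions, the iterates converge to the solutions of the closest feasible problem even when no multiplier exists. Step~3 of the proof in \cite{ACS} asserts that this analysis carries over to two sequences. Our counterexamples show that it does not.

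Yamakawa, Yamanaka and Yamashita \cite{YYY} treat two levels of linear equality constraints with a different algorithm. It computes a constraint shift from an auxiliary weighted least-squares problem at each iteration, and its analysis assumes a Slater condition for the shifted problem.

Several penalties lead to a proximal point algorithm with a variable metric. The standard theory of such algorithms \cite{CV,LRS} assumes that a solution, here a multiplier, exists and that the changes of metric are summable. A penalty ratio tending to zero lies outside that theory.

Two of our tools have precedents. Building a problem from prescribed iterates is the convex interpolation technique, see \cite{THG}. Our dimension-dependent estimate is in the spirit of the length bounds for steepest descent and self-contracted curves \cite{MP,DDDL}, which also use compactness of the sphere.

\subsection{Contribution}
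We introduce the condition of \emph{balance} and prove that it characterizes the schedules that solve all feasible problems, for any number of blocks and arbitrary positive penalties (Theorem~\ref{thm:feas}). For infeasible two-level problems, balance restores the residual convergence asserted in \cite{ACS}, and it is necessary for that conclusion among schedules with monotone ratio and bounded growth (Theorem~\ref{thm:infeas}). We also show that, under the hypotheses of \cite{ACS}, the entire sequence can converge to a wrong point of a feasible strongly convex problem, and that balance is no longer sufficient with infinitely many constraints.

\section{The hierarchical IALM with balanced penalties}
A \emph{schedule} is a family of positive sequences $(\gamma_{j,k})_{k\ge1}$. Let $\Gamma_k$ multiply block $j$ by $\gamma_{j,k}$, and write $\|s\|_{\Gamma}^2=\ip{s}{\Gamma s}$. We state the method in residual form as Algorithm~\ref{alg}. Minimizing over $s$ in closed form and setting $\lambda=-y$ gives the algorithm of \cite{ACS}, with iterations numbered from $1$. An \emph{exact run} is one with $y^0=0$ and $\varepsilon_k=0$ for all $k$.

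\begin{algorithm}[h]
\caption{Hierarchical IALM}\label{alg}
\begin{algorithmic}[1]
\Require Multiplier $y^0$, schedule $(\Gamma_k)$, errors $\varepsilon_k\ge0$
\For{$k=1,2,\dots$}
\State Find $(u^k,s^k)\in\GG$ minimizing $L_k(u,s)=f(u)+\ip{y^{k-1}}{s}+\frac12\|s\|_{\Gamma_k}^2$ over $\GG$ to within $\varepsilon_k$
\State $y^k\gets y^{k-1}+\Gamma_ks^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Define the accumulated and the relative penalties
\[
T_{j,k}=\sum_{t=1}^k\gamma_{j,t},\qquad \theta_{j,k}=\frac{\gamma_{j,k}}{T_{j,k}},\qquad \theta_k=\max_j\theta_{j,k}.
\]

\begin{definition}
A schedule is \emph{balanced} if $T_{j,k}\to\infty$ for every $j$ and there is $\kappa\ge1$ such that $\theta_{j,k}\ge\theta_k/\kappa$ for all $j$ and $k$.
\end{definition}

Balance allows the penalties to oscillate and their ratios to tend to zero.

\begin{hypothesis}\label{hyp}
The numbers $\hat\varepsilon_k=\max\{\varepsilon_k,\ \varepsilon_{k-1}\max_j\gamma_{j,k-1}/\gamma_{j,k}\}$, $k\ge2$, satisfy $\sum_k\hat\varepsilon_k<\infty$ and $\hat\varepsilon_k=o(\theta_k)$.
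\end{hypothesis}

Exact runs always satisfy this hypothesis. For penalties proportional to powers $k^{\alpha_j}$ with $\alpha_j>-1$, it reduces to $\sum_k\varepsilon_k<\infty$ and $k\varepsilon_k\to0$.

\begin{theorem}[Feasible problems]\label{thm:feas}
Fix any schedule with any number of blocks.
\begin{enumerate}
\item[(a)] Suppose that it is balanced and Hypothesis~\ref{hyp} holds. Then, on every feasible problem \eqref{eq:P} and for every $y^0$, the distance from $u^k$ to the solution set tends to zero, and $\|s_j^k\|=o(T_{j,k}^{-1/2})$ for every $j$.
\item[(b)] Suppose that it is not balanced. Then there is a feasible problem with $n\le5$, compact $\DD$, linear $f$ and linear equality constraints on which the exact run has a cluster point that is not a solution.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pos} for (a) and Appendix~\ref{app:feas} for (b).
\end{proof}

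For two blocks, put $\rho_k=\gamma_{A,k}/\gamma_{B,k}$. If block $B$ is satisfiable and $\Sc$ is closed, let $\bar s_A$ be the point of least norm in $\{s_A\mid(s_A,0)\in\Sc\}$. Problem \eqref{eq:tri} then consists in minimizing $f$ over $\{u\mid (u,(\bar s_A,0))\in\GG\}$.

\begin{theorem}[Possibly infeasible problems]\label{thm:infeas}
Fix a two-block schedule with $T_{A,k}\to\infty$ and $\rho_k\to0$.
\begin{enumerate}
\item[(a)] Suppose that it is balanced and Hypothesis~\ref{hyp} holds. If block $B$ is satisfiable and $\Sc$ is closed, then for every $y^0$,
\[
s_A^k\to\bar s_A,\qquad \|s_B^k\|=o(\sqrt{\rho_k}).
\]
If moreover $\Sc$ is polyhedral, the distance from $u^k$ to the solution set of \eqref{eq:tri} tends to zero.
\item[(b)] Suppose that it is not balanced, that $\rho_k$ is nonincreasing and that $\sup_kT_{B,k+1}/T_{B,k}<\infty$. Let block $A$ be $u_1\le0$, $u_2\le0$, and let block $B$ be $u_3\le0$. For every convex $f:\R^3\to\R$ there is a compact convex $\DD\subset\R^3$ on which block $B$ is satisfiable and $\|\bar s_A\|\le1$, while the exact run has $\dist(C_A(u^k),\KK_A)>1.2$ for infinitely many $k$.
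\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pos} for (a) and Appendix~\ref{app:infeas} for (b).
\end{proof}

\begin{remark}
The set $\Sc$ is polyhedral when $C$ is affine and $\DD$ and $\KK$ are polyhedral. For other infeasible problems, Theorem~\ref{thm:infeas}(a) concerns only the two constraint levels of \eqref{eq:tri}. We do not claim that balance suffices for the objective level there.
\end{remark}

\section{Examples and counterexamples}
Table~\ref{tab} applies both theorems to four schedules, all of which satisfy the hypotheses of \cite[Theorem~2]{ACS}.

\begin{table}[h]
\centering
\caption{Guarantees for four schedules with $\rho_k\to0$.}\label{tab}
\begin{tabular}{lccc}
\toprule
$(\gamma_{A,k},\gamma_{B,k})$ & $\theta_{A,k}/\theta_{B,k}$ & Solves all feasible problems & $s^k\to(\bar s_A,0)$ on all compact problems\\
& & & with satisfiable block $B$\\
\midrule
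$(k^\alpha,k^\beta)$, $-1<\alpha<\beta$ & $\to(1+\alpha)/(1+\beta)$ & yes & yes\\
$(2^k,3^k)$ & $\to3/4$ & yes & yes\\
$(1,2^k)$ & $\sim2/k$ & no & no\\
$(5/k,15)$, used in \cite{ACS} & $\sim1/\log k$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

The last row misses balance by a logarithm. Replacing $5/k$ with $5/k^{0.99}$ restores both guarantees. The counterexamples have compact domains, hence no recession direction, and exact runs meet every error tolerance. They therefore contradict both Theorem~2 and Remark~3 of \cite{ACS}. The particular objective used there does not help. Theorem~\ref{thm:infeas}(b) allows any convex objective. In Theorem~\ref{thm:feas}(b), one can take a level-bounded regularizer equal to $f$ on $\DD$ and put the cloning loss on an additional independent coordinate.

The role of $\theta_{j,k}$ has a simple informal explanation. On a feasible problem the multiplier $y_j^k$ can be almost as large as $\sqrt{T_{j,k}}$, and the excess objective is controlled by $\ip{y^k}{s^k}$. Convergence thus calls for $T_{j,k}\|s_j^k\|^2\to0$ in each block. One exact step only prevents the sum $\sum_j\theta_{j,k}T_{j,k}\|s_j\|^2$ from increasing. If $\theta_{A,k}\ll\theta_{B,k}$, the step can trade a harmless residual in block $B$ for a harmful one in block $A$.

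For schedules with divergent sums, the two theorems establish failure along subsequences. The next example shows that the whole sequence can go wrong, even with a quadratic loss and a multiplier.

\begin{proposition}\label{prop:wrong}
There are a schedule with $\gamma_{A,k},\gamma_{B,k}\to\infty$ and $\rho_k\to0$, a compact convex $\DD\subset\R^7$ and a feasible problem with linear equality constraints and $f(u)=\frac12\|u-u^*\|^2$ such that a Lagrange multiplier exists, but the exact run converges to a feasible point at distance $1$ from the solution.
\end{proposition}

The one-penalty theory of \cite{ACT} allows Hilbert-space-valued constraints. With two penalties, finite dimension cannot be dropped from our positive results.

\begin{proposition}\label{prop:hilbert}
There are a balanced schedule with $\rho_k\to0$ and a feasible problem on a bounded closed convex subset of $\ell^2\times\R$, with linear objective and linear $\ell^2$-valued equality constraints, on which the exact run has $\|C_A(u^k)\|=8$ for infinitely many $k$.
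\end{proposition}

Both propositions are proved in Appendix~\ref{app:feas}.

\section{CONCLUSION}
Penalties that rank constraints have to separate, but their relative growth rates $\gamma_{j,k}/T_{j,k}$ have to remain comparable. In finite dimension, this requirement and divergent sums are exactly what is needed to keep solving all feasible level-bounded convex problems. Among schedules with monotone vanishing ratio and bounded growth, they are also exactly what is needed for the two constraint levels to be resolved on all compact problems whose safety block is satisfiable. These are asymptotic worst-case statements, and they do not call into question the finite experiment reported in \cite{ACS}. When the safety penalty is constant, they favor a low-priority penalty $k^{-\alpha}$ with $0<\alpha<1$ over $1/k$.

\appendices

\section{Convergence under balanced schedules}\label{app:pos}
With one penalty and exact steps, the residual norms decrease. With several penalties they need not. The following lemma bounds their total growth independently of the number of steps and of how the metric varies.

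\begin{lemma}\label{lem:amp}
Let $\psi:\R^m\to[-\infty,\infty)$ be concave, and let $\sigma^t$ be a supergradient of $\psi$ at $x^t$ for $i\le t\le k$. Let $c\ge1$ and $\eta>0$. Suppose that for $i<t\le k$ and $i\le l\le k$,
\[
x^t-x^{t-1}=M_t\sigma^t+d^t,\qquad \tau_tI\preceq M_t\preceq c\tau_tI,\qquad
|\ip{\sigma^l}{d^t}|\le\eta\tau_t\max\{\|\sigma^l\|,\eta\},
\]
with $M_t$ symmetric and $\tau_t>0$. Then $\|\sigma^k\|\le G\max\{\|\sigma^i\|,8\eta\}$, where $G=(6c)^{1+(1+16c)^m}$.
\end{lemma}

\begin{proof}
For $a<b$, comparing each expression with $\psi(x^b)-\psi(x^a)$ gives
\begin{equation}\label{eq:conc}
\max\Big\{\sum_{t=a+1}^b\ip{\sigma^t}{x^t-x^{t-1}},\ \ip{\sigma^b}{x^b-x^a}\Big\}\le\ip{\sigma^a}{x^b-x^a}.
\end{equation}
If $\|\sigma^t\|\ge2\eta$, then $\ip{\sigma^t}{x^t-x^{t-1}}\ge\frac12\tau_t\|\sigma^t\|^2$, and \eqref{eq:conc} for a single step gives
$\frac12\|\sigma^t\|^2\le(c+\frac12)\|\sigma^t\|\max\{\|\sigma^{t-1}\|,\eta\}$. Hence, in all cases,
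\begin{equation}\label{eq:one}
\|\sigma^t\|\le3c\max\{\|\sigma^{t-1}\|,\eta\}.
\end{equation}

Let $R_r=(6c)^r\max\{\|\sigma^i\|,8\eta\}$. For each $r\ge1$ with $R_r<\|\sigma^k\|$, let $t_r$ be the last index with $\|\sigma^{t_r}\|\le R_r$. Applying \eqref{eq:one} at $t_r+1$ shows that $\|\sigma^{t_r}\|>2R_{r-1}\ge16\eta$.

Take two such levels $r<r'$ and put $a=t_r$, $b=t_{r'}$. Then $a<b$, $\|\sigma^b\|\ge2\|\sigma^a\|$, and $\|\sigma^t\|\ge\|\sigma^a\|\ge16\eta$ for all $t>a$. Write $n_t=\sigma^t/\|\sigma^t\|$ and $\Sigma=\sum_{t=a+1}^b\tau_t\|\sigma^t\|$. The two parts of \eqref{eq:conc} give
\[
\ip{n_a}{x^b-x^a}\ge\tfrac12\Sigma,\qquad \ip{n_b}{x^b-x^a}\le\tfrac12\ip{n_a}{x^b-x^a}.
\]
Therefore
\[
\tfrac14\Sigma\le\ip{n_a-n_b}{x^b-x^a}\le c\Sigma\|n_a-n_b\|+2\eta\sum_{t=a+1}^b\tau_t\le c\Sigma\|n_a-n_b\|+\tfrac18\Sigma .
\]
The unit vectors $n_{t_r}$ are thus $1/(8c)$-separated. By comparing volumes, their number $N$ is at most $(1+16c)^m$. Finally, $\|\sigma^k\|\le R_{N+1}$.
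\end{proof}

We now prove Theorems~\ref{thm:feas}(a) and~\ref{thm:infeas}(a).

\paragraph*{Step 1: dual formulation}
Let $g(y)=\inf_{(u,s)\in\GG}\{f(u)+\ip ys\}$. The function $L_k$ is level bounded on $\GG$, so it has a minimizer $(u_\star^k,s_\star^k)$. Put $y_\star^k=y^{k-1}+\Gamma_ks_\star^k$. By the optimality condition, $(u_\star^k,s_\star^k)$ attains the infimum defining $g(y_\star^k)$. Moreover,
\[
L_k(u,s)-L_k(u_\star^k,s_\star^k)=\big[f(u)+\ip{y_\star^k}{s}-g(y_\star^k)\big]+\tfrac12\|s-s_\star^k\|_{\Gamma_k}^2 .
\]
Both terms are nonnegative on $\GG$, so
\begin{equation}\label{eq:err}
f(u^k)+\ip{y_\star^k}{s^k}\le g(y_\star^k)+\varepsilon_k,\qquad \|s^k-s_\star^k\|_{\Gamma_k}^2\le2\varepsilon_k .
\end{equation}
Define the norm $|s|_k^2=\sum_jT_{j,k}\|s_j\|^2$. By balance and Hypothesis~\ref{hyp},
\begin{equation}\label{eq:close}
|s^k-s_\star^k|_k^2\le2\kappa\varepsilon_k/\theta_k\to0 .
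\end{equation}

Fix $(\bar u,\bar s)\in\GG$, to be chosen later. The concave function $\psi(y)=g(y)-\ip y{\bar s}$ is at most $f(\bar u)$, and $\sigma^t=s_\star^t-\bar s$ is a supergradient of it at $y_\star^t$. For $t\ge2$,
\begin{equation}\label{eq:step}
y_\star^t-y_\star^{t-1}=\Gamma_t\sigma^t+\Gamma_t\bar s+e^t,\qquad
e^t=\Gamma_{t-1}(s^{t-1}-s_\star^{t-1}),\qquad \|e^t\|_{\Gamma_t^{-1}}^2\le2\hat\varepsilon_t .
\end{equation}
Concavity and Young's inequality give
$\psi(y_\star^t)-\psi(y_\star^{t-1})\ge\frac34\|\sigma^t\|_{\Gamma_t}^2+\ip{\sigma^t}{\Gamma_t\bar s}-2\hat\varepsilon_t$.
With $E_k=\sum_{t\le k}\|\sigma^t\|_{\Gamma_t}^2$, summation yields
\begin{equation}\label{eq:energy}
\sup_k\Big(\tfrac34E_k+\sum_{t\le k}\ip{\sigma^t}{\Gamma_t\bar s}\Big)<\infty .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:mult}
y_{\star,j}^k-T_{j,k}\bar s_j=y_j^0+\sum_{t\le k}\gamma_{j,t}\sigma_j^t+\sum_{t<k}\gamma_{j,t}(s_j^t-s_{\star,j}^t).
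\end{equation}

\paragraph*{Step 2: a last-iterate estimate}
Let $i_k$ be the largest $i\le k$ with $\sum_{t=i}^k\theta_t\ge\frac12$, and let $I_k=\{i_k,\dots,k\}$. This index exists because $\theta_1=1$. Since $T_{j,k}\to\infty$ forces $\sum_t\theta_{j,t}=\infty$, we have $i_k\to\infty$. For $t\in I_k$,
\[
T_{j,k}-T_{j,t}=\sum_{l=t+1}^k\theta_{j,l}T_{j,l}\le\tfrac12T_{j,k},
\qquad\text{hence}\qquad
\frac{\theta_t}{2\kappa}\le\frac{\gamma_{j,t}}{T_{j,k}}\le\theta_t .
\]
Suppose that, for all large $k$, a number $\eta_k\ge0$ satisfies
\begin{equation}\label{eq:force}
|\ip{\sigma^l}{\Gamma_t\bar s}|\le\theta_t\eta_k\max\{|\sigma^l|_k,\eta_k\}\qquad(l,t\in I_k).
\end{equation}
We claim that
\begin{equation}\label{eq:last}
|\sigma^k|_k^2=O\Big(\sum_{t\in I_k}\|\sigma^t\|_{\Gamma_t}^2+\eta_k^2\Big)+o(1).
\end{equation}
Let $D$ multiply block $j$ by $\sqrt{T_{j,k}}$. The function $\psi\circ D$ has the supergradient $D\sigma^t$, of norm $|\sigma^t|_k$, at $D^{-1}y_\star^t$. For $l,t\in I_k$,
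\[
|\ip{\sigma^l}{e^t}|\le\|\sigma^l\|_{\Gamma_t}\sqrt{2\hat\varepsilon_t}\le\theta_t\xi_k|\sigma^l|_k,
\qquad \xi_k=\frac1k+\max_{t\in I_k}\sqrt{2\hat\varepsilon_t/\theta_t}\to0 .
\]
By \eqref{eq:step}, Lemma~\ref{lem:amp} applies from any starting index in $I_k$, with $M_t=D^{-2}\Gamma_t$, $d^t=D^{-1}(\Gamma_t\bar s+e^t)$, $\tau_t=\theta_t/(2\kappa)$, $c=2\kappa$ and $\eta=2\kappa(\eta_k+\xi_k)$. Thus $|\sigma^k|_k^2\le G^2(|\sigma^t|_k^2+64\eta^2)$ for every $t\in I_k$. Average with the weights $\theta_t$, whose sum is at least $\frac12$, and use $\theta_t|\sigma^t|_k^2\le2\kappa\|\sigma^t\|_{\Gamma_t}^2$. This proves \eqref{eq:last}.

\paragraph*{Step 3: feasible problems}
Let $\bar u$ be a solution and $\bar s=0$. Then $E_k$ is bounded by \eqref{eq:energy}, and \eqref{eq:force} holds with $\eta_k=0$. Since $i_k\to\infty$, \eqref{eq:last} and \eqref{eq:close} give $|s^k|_k\to0$, which is the stated rate.

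Both $\sum_t\|\sigma^t\|_{\Gamma_t}^2$ and $\sum_t\|s^t-s_\star^t\|_{\Gamma_t}^2$ converge. Applying Cauchy--Schwarz to the tails of the sums in \eqref{eq:mult} gives $\|y_{\star,j}^k\|=o(\sqrt{T_{j,k}})$. Hence $\ip{y_\star^k}{s^k}\to0$, and \eqref{eq:err} gives $\limsup f(u^k)\le f(\bar u)$. The sequence $(u^k)$ is therefore bounded. As $\GG$ is closed and $s^k\to0$, all its cluster points are solutions. This proves Theorem~\ref{thm:feas}(a).

\paragraph*{Step 4: the two constraint levels}
Now take $\bar s=(\bar s_A,0)$ and any $\bar u$ with $(\bar u,\bar s)\in\GG$. Put $\pi(s)=\ip{\bar s_A}{s_A-\bar s_A}$ and $\pi_t=\pi(s_\star^t)$. By the definition of $\bar s_A$, we have $\pi\ge0$ on $\Sc\cap\{s_B=0\}$.

For $\delta>0$, the compact set $\{s\in\Sc\mid\|s-\bar s\|\le1,\ \pi(s)\le-\delta\}$ thus misses $\{s_B=0\}$. So, for some $\mu \geq 0$, we have $\pi(s)\ge-\delta-\mu\|s_B\|$ whenever $s\in\Sc$ and $\|s-\bar s\|\le1$. For a more distant $s\in\Sc$, apply this to $\bar s+(s-\bar s)/\|s-\bar s\|$. With $\mu_\delta=\mu+\delta$ we obtain
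\begin{equation}\label{eq:half}
\pi(s)\ge-\delta(1+\|s_A-\bar s_A\|)-\mu_\delta\|s_B\|\qquad(s\in\Sc).
\end{equation}
Young's inequality then gives
\[
\ip{\sigma^t}{\Gamma_t\bar s}=\gamma_{A,t}\pi_t\ge-\tfrac14\|\sigma^t\|_{\Gamma_t}^2-\gamma_{A,t}(\delta+\delta^2+\mu_\delta^2\rho_t).
\]
Since $\rho_t\to0$ and $\delta$ is arbitrary, \eqref{eq:energy} shows that $E_k=o(T_{A,k})$.

By \eqref{eq:mult} and Cauchy--Schwarz, block $j$ of $y_\star^l-T_{A,l}\bar s$ has norm $o(\sqrt{T_{j,l}T_{A,l}})$. The inequality $f(u_\star^l)+\ip{y_\star^l}{\sigma^l}=\psi(y_\star^l)\le f(\bar u)$ therefore implies
\[
T_{A,l}\,\pi_l\le f(\bar u)-\min_\DD f+o(\sqrt{T_{A,l}})\,|\sigma^l|_l .
\]
For a bound from below, use \eqref{eq:half} together with $\|\sigma_j^l\|\le|\sigma^l|_l/\sqrt{T_{j,l}}$ and $T_{A,l}/T_{B,l}\to0$. The two bounds give
\[
|\pi_l|\le\delta_l\big(1+|\sigma^l|_l/\sqrt{T_{A,l}}\big)\quad\text{for some sequence }\delta_l\to0 .
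\]
Let $\bar\delta_k=\max_{l\in I_k}\delta_l$, which tends to zero. For $l,t\in I_k$,
\[
|\ip{\sigma^l}{\Gamma_t\bar s}|=\gamma_{A,t}|\pi_l|\le\theta_t\bar\delta_k\big(T_{A,k}+\sqrt{2T_{A,k}}\,|\sigma^l|_k\big).
\]
So \eqref{eq:force} holds with $\eta_k=3(\bar\delta_kT_{A,k})^{1/2}$ once $\bar\delta_k\le1$. Now \eqref{eq:last} and \eqref{eq:close} give $|s^k-\bar s|_k^2=o(T_{A,k})$. This means that $s_A^k\to\bar s_A$ and $\|s_B^k\|^2=o(T_{A,k}/T_{B,k})$. By balance, $T_{A,k}/T_{B,k}\le\kappa\rho_k$.

\paragraph*{Step 5: the objective level for polyhedral $\Sc$}
The function $\nu(s)=\min\{f(u)\mid(u,s)\in\GG\}$ is convex and finite on $\Sc$, and $f(u^k)\le\nu(s^k)+\varepsilon_k$. A convex function is upper semicontinuous relative to any polyhedron contained in its domain \cite[Theorems~10.2 and~20.5]{Rock70}. Hence $\limsup f(u^k)\le\nu(\bar s)$. As in Step~3, $(u^k)$ is bounded and its cluster points solve \eqref{eq:tri}. This proves Theorem~\ref{thm:infeas}(a). \qed

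\section{Feasible counterexamples}\label{app:feas}
In the main constructions of this appendix the variable is $u=(s,z)$ with $z\in\R$, and $C(u)=s$, $\KK=\{0\}$. The next lemma holds for $s$ in any Hilbert space.

\begin{lemma}\label{lem:real}
Given vectors $s^k$, put $y^k=\sum_{t\le k}\Gamma_ts^t$, $g_k=\sum_{t\le k}\|s^t\|_{\Gamma_t}^2$ and $z_k=g_k-\ip{y^k}{s^k}$. Suppose that
\begin{equation}\label{eq:chain}
\sum_{t=l+1}^k\ip{s^l-s^t}{\Gamma_ts^t}\ge0\quad(l<k),\qquad
\ip{s^l-s^t}{\Gamma_ts^t}\le0\quad(l>t).
\end{equation}
If $f(s,z)=z$ and $\DD$ is the closed convex hull of the points $(s^k,z_k)$, then the exact run is $u^k=(s^k,z_k)$.
\end{lemma}
\begin{proof}
We have $z_l+\ip{y^k}{s^l}-g_k=g_l-g_k+\ip{y^k-y^l}{s^l}$. For $l<k$ this is the sum in \eqref{eq:chain}. For $l>k$ it equals $\sum_{t=k+1}^l\ip{s^t-s^l}{\Gamma_ts^t}$. Both are nonnegative, so $(s^k,z_k)$ minimizes $z+\ip{y^k}{s}$ on $\DD$. This is the optimality condition of subproblem $k$. The minimizer is unique, because strict convexity determines $s$ and the optimal value then determines $z$.
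\end{proof}

We use the vectors $v_r=(1,r,r^2)$ and $w_r=(2r^2-1,-4r,2)$ for $r\ge1$. They satisfy
\begin{equation}\label{eq:vw}
\ip{v_r}{w_{r'}}=2(r-r')^2-1,\qquad \ip{v_r}{v_{r'}}>0,\qquad \ip{w_r}{w_{r'}}>0 .
\end{equation}
All their inner products are thus positive, except $\ip{v_r}{w_r}=-1$.

\subsection{Proof of Theorem~\ref{thm:feas}(b)}
Blocks that are not mentioned receive the constraint $0=0$. Suppose first that $T_{j,k}$ has a finite limit $T$ for some $j$. Take $\DD=[0,1]$, $f(u)=-Tu$ and the constraint $u=0$ in block $j$. By induction, $u^k=1$ for all $k$.

Otherwise all sums diverge, and after relabeling the blocks we have $\liminf_k\theta_{1,k}/\theta_{2,k}=0$. Let block $1$ be $\R^3$ and block $2$ be $\R$.

\paragraph*{Step 1: the residuals}
We choose $0=k_0<k_1<\cdots$ inductively. At stage $r$, let $\delta=2^{-r}$. For a candidate $N\ge k_{r-1}+2$, put
\[
p_r=\Big(\frac{\delta\,v_r}{\sqrt{T_{1,N}}},\ \frac{2\delta}{\sqrt{T_{2,N}}}\Big),\qquad
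q_r=\Big(\frac{w_r}{\delta\sqrt{T_{1,N}}},\ \frac{\delta}{\sqrt{T_{2,N}}}\Big).
\]
Choose $k_r=N$ so that, for $x'\in\{p_r,q_r\}$, every $x\in\{p_{r'},q_{r'}\}$ with $r'<r$, and $j=1,2$,
\begin{gather}
\theta_{1,N}\,(1+\|w_r\|^2/\delta^2)\le\delta^2\theta_{2,N},\label{eq:a}\\
\|x'_j\|^2\le\ip{x_j}{x'_j}\le\|x_j\|^2,\label{eq:b}\\
\|x'\|(1+\|y^{k_{r-1}}\|)\le\delta,\qquad T_{1,k_{r-1}}\le\delta\,T_{1,N}.\label{eq:c}
\end{gather}
As $N\to\infty$, each $x'_j$ tends to zero along a fixed ray whose direction has positive inner product with $x_j$, by \eqref{eq:vw}. So \eqref{eq:b} and \eqref{eq:c} hold for all large $N$. Condition \eqref{eq:a} holds for infinitely many $N$. Set $s^k=p_r$ for $k_{r-1}<k<k_r$, and $s^{k_r}=q_r$.

\paragraph*{Step 2: they form an exact run}
We check that $\ip{s^l-s^t}{\Gamma_ts^t}$ is nonnegative for $l<t$ and nonpositive for $l>t$. For indices in different stages this follows blockwise from \eqref{eq:b}. Within stage $r$ there are two nontrivial cases. Both blocks contribute negatively to $\ip{q_r-p_r}{\Gamma_tp_r}$, and by \eqref{eq:a},
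\[
\ip{p_r-q_r}{\Gamma_Nq_r}=\delta^2\theta_{2,N}-\theta_{1,N}(1+\|w_r\|^2/\delta^2)\ge0 .
\]
Hence Lemma~\ref{lem:real} applies.

\paragraph*{Step 3: two cluster points}
By \eqref{eq:a}, stage $r$ adds at most $\omega_r=4^{-r}(\|v_r\|^2+5)$ to $g_k$. These numbers are summable, so $g_k$ has a finite limit $g_\infty$. By \eqref{eq:c}, $s^k\to0$, and $|\ip{y^k}{s^k}|\le\delta+\omega_r$ for $k_{r-1}<k<k_r$. At $N=k_r$, however,
\[
\ip{y^N}{q_r}=\ip{y^{k_{r-1}}}{q_r}-\frac{T_{1,N-1}-T_{1,k_{r-1}}}{T_{1,N}}+\zeta_r,\qquad 0\le\zeta_r\le3\delta^2 .
\]
Here $\zeta_r$ collects the contribution of block $2$ during the stage and the term $\theta_{1,N}\|w_r\|^2/\delta^2$. The fraction lies in $[1-\delta-\delta^2,1]$, so $\ip{y^{k_r}}{s^{k_r}}\to-1$.

Consequently $u^{k_r}\to(0,g_\infty+1)$, while the remaining iterates tend to $(0,g_\infty)$. The set $\DD\subset\R^5$ is compact and contains both limits. Both are feasible, and the first has the larger objective value. \qed

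\subsection{Proof of Proposition~\ref{prop:wrong}}
Let both blocks be $\R^3$. Regard $v_k$ and $w_k$ as vectors of block $A$ when $k$ is odd, and of block $B$ when $k$ is even. Put $R_k=2^{k^2}$ for odd $k$, $R_k=2^{2k^2}$ for even $k$, and $c_k=2+1/k$. At step $k\ge2$, give the block of $v_k$ the penalty $2^kR_k^2$ and the other block the penalty $2^{-k}R_{k-1}^2$. Then $\log_2\gamma_{A,k}=2k^2+O(k)$ and $\log_2\gamma_{B,k}=4k^2+O(k)$, as required. Define
\[
s^k=\frac{2^{-k}v_k}{R_k}+\frac{c_kw_{k-1}}{R_{k-1}},\qquad
y^k=\sum_{t=2}^k\Gamma_ts^t=\sum_{t=2}^k\big(R_tv_t+2^{-t}c_tR_{t-1}w_{t-1}\big).
\]
Expand $\ip{y^k}{s^l}$ for $k,l\ge3$. By \eqref{eq:vw}, the only possible negative terms are $-c_l$, from $t=l-1$, and $-2^{-2l-1}c_{l+1}$, from $t=l+1$. There are three cases.
\begin{itemize}
\item If $l>k$, then $\ip{y^k}{s^l}\ge-c_{k+1}$.
\item If $l<k$, the term $c_l\ip{v_{l+1}}{w_{l-1}}R_{l+1}/R_{l-1}\ge7c_l$ is present, so $\ip{y^k}{s^l}\ge0$.
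\item If $l=k$, every nonzero term other than $-c_k$ carries a factor $2^{-k}$, or a factor $R_t/R_{t'}\le2^{8-4k}$ with $t'\in\{k-1,k\}$ and $t\le t'-2$ of the same parity. Hence $\ip{y^k}{s^k}=-c_k+O(k^52^{-k})$.
\end{itemize}
Since $c_k-c_{k+1}=1/(k(k+1))$ and $\|s^k\|=O(k^22^{-k})$, there is $k_0\ge3$ such that
\begin{equation}\label{eq:wrong}
\ip{y^k+s^k}{s^l-s^k}\ge0,\qquad \ip{y^k+s^k}{s^k}\le-1\qquad(k,l>k_0).
\end{equation}

Let $\DD$ be the closed convex hull of $(0,0)$ and the points $(s^k,1)$, $k>k_0$. Let $u^*=(-y^{k_0},0)$, so that $f(u)=\frac12\|u\|^2+\ip{y^{k_0}}{s}$ up to a constant. The solution is $(0,0)$, and $-y^{k_0}$ is a Lagrange multiplier.

Start the schedule at index $k_0+1$ with zero multiplier. If the multiplier before step $k$ is $y^{k-1}-y^{k_0}$, the gradient of the subproblem at $(s^k,1)$ is $(y^k+s^k,1)$. Then \eqref{eq:wrong} says that $(s^k,1)$ is its minimizer over $\DD$. By induction the iterates are $(s^k,1)$, and they converge to $(0,1)$. \qed

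\subsection{Proof of Proposition~\ref{prop:hilbert}}
Let $(b_t)_{t\ge1}$ be an orthonormal basis of $\ell^2$. Block $A$ is spanned by the vectors of odd index and block $B$ by those of even index. Put $h_t=1$ for odd $t$ and $h_t=t$ for even $t$. For $3^r\le t<3^{r+1}$, $r\geq0$, define
\[
c_t=\min\{1,2^{t-2\cdot3^r}\},\qquad \tau_t=2^{-t}/c_t^2,\qquad s^t=c_t\,(b_t/h_t+8b_{t+1}/h_{t+1}).
\]
At step $t$, the block of $b_t$ has penalty $\tau_th_t^2$ and the other block has penalty $\tau_th_{t+1}^2/64$. Thus $\gamma_{A,t}\asymp\tau_t$ and $\gamma_{B,t}\asymp t^2\tau_t$, where $\asymp$ hides absolute constants.

On $[3^r,3^{r+1})$ the sequence $\tau_t$ starts at $2^{3^r}$ and is at least halved at each step. For $k$ in this interval, $T_{A,k}\asymp2^{3^r}$ and $T_{B,k}\asymp k^22^{3^r}$. The schedule is therefore balanced, and $\rho_k\asymp k^{-2}$.

Since $c_t\le2c_{t-1}$,
\[
\|s^t\|_{\Gamma_t}^2=2^{1-t},\qquad
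\ip{s^{t-1}}{\Gamma_ts^t}=8\tau_tc_{t-1}c_t\ge2^{2-t},\qquad
0\le\ip{s^{t+1}}{\Gamma_ts^t}=\tfrac18\tau_tc_tc_{t+1}\le2^{-2-t},
\]
and $\ip{s^l}{\Gamma_ts^t}=0$ for $|l-t|\ge2$. As $\sum_{l\ge t}2^{1-l}=2^{2-t}$, condition \eqref{eq:chain} holds and Lemma~\ref{lem:real} applies.

We have $\ip{y^k}{s^k}\to0$, so $z_k\to2$ and $\DD$ is bounded. Since $s^{3^r}\to0$, the feasible point $(0,2)$ lies in $\DD$. At $k=2\cdot3^r$ we have $c_k=1$ and $\|C_A(u^k)\|=8$. \qed

\section{The infeasible counterexample}\label{app:infeas}
We prove Theorem~\ref{thm:infeas}(b). All domains below are compact convex subsets of the box $Q=[0.9,1]\times[0,1]^2$, whose diameter is less than $2$. Let $\Lambda$ be a Lipschitz constant of $f$ on $Q$.

\paragraph*{Step 1: preliminary facts}
Points of $Q$ are nonnegative, so by induction $y^k\ge0$ and $s^k=u^k$. Thus $u^k$ is the unique minimizer of $f(u)+\ip{y^{k-1}}{u}+\frac12\|u\|_{\Gamma_k}^2$ on $\DD$, and it also minimizes $f+\ip{y^k}{\cdot}$. By compactness, uniqueness and induction on $k$, each $u^k$ depends continuously on $\DD$ in the Hausdorff distance.

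With $g$ as in Appendix~\ref{app:pos}, concavity gives $\sum_{t\le k}\|u^t\|_{\Gamma_t}^2\le g(y^k)-g(0)$. Since $g(y^k)\le f(x)+\ip{y^k}{x}$ for $x\in\DD$,
\begin{equation}\label{eq:en2}
\sum_{t\le k}\ip{u^t-x}{\Gamma_tu^t}\le2\Lambda\qquad(x\in\DD).
\end{equation}

Because $\rho_k$ is nonincreasing, $\theta_{A,k}/\theta_{B,k}=\rho_kT_{B,k}/T_{A,k}\le1$. As the schedule is not balanced, this quotient has lower limit $0$. Given $H>1$ and $i$, let $N$ be the first index with $T_{B,N}\ge HT_{B,i}$. With $\beta_0=\sup_kT_{B,k+1}/T_{B,k}$ we get $T_{A,N}-T_{A,i}\le\rho_i\beta_0HT_{B,i}$. So for all $H>1$ and $\delta>0$ there are arbitrarily large $i<N$ with
\begin{equation}\label{eq:win}
T_{B,N}\ge HT_{B,i},\qquad T_{A,N}\le(1+\delta)T_{A,i}.
\end{equation}

\paragraph*{Step 2: a small perturbation creates a late violation}
Let $F=\{1\}\times[0,1]\times\{0\}$. Call a polytope \emph{admissible} if it equals $\conv(F\cup V)$, where $V\subset Q$ is finite and $u_3>0$ on $V$. Let $P$ be admissible, $0<\epsilon<0.1$ and $k_0\ge1$. We claim that there is an admissible $P'\supset P$, within Hausdorff distance $2\epsilon$ of $P$, whose exact run has $u_2^k\ge0.9$ for some $k>k_0$.

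Choose $\mu\ge1$ with $\mu u_3\ge1$ on $V$. Put $\delta=\epsilon/10$ and $H=1+100/\delta^2$. Take $i>k_0$ and $N$ as in \eqref{eq:win}, and set
\[
T=T_{A,i},\qquad \beta=\delta\sqrt{T/T_{B,i}},\qquad \beta'=\min\{\beta,1/T_{B,N}\}.
\]
As $i\to\infty$ we have $T\to\infty$, $\beta\to0$ and $\sum_{t\le i}\gamma_{A,t}\rho_t=o(T)$. We may therefore assume that
\[
\beta\le\min\{\epsilon,1/\mu\},\qquad 2\Lambda+1+\mu^2\sum_{t\le i}\gamma_{A,t}\rho_t\le\tfrac12\delta^2T .
\]
Let $P'$ be the convex hull of $P$ and the two points $q=(1-\epsilon,0,\beta)$ and $q'=(1-\epsilon,1,\beta')$.

First, the multiplier $y_2$ stays small. The inequality $u_1\ge1-\epsilon-\mu u_3$ holds on $F\cup V\cup\{q,q'\}$, hence on $P'$. For $u\in P'$ it gives
\[
\ip{u-q}{\Gamma_tu}\ge\gamma_{A,t}u_2^2+\gamma_{B,t}\big(u_3^2-(\beta+\mu\rho_t)u_3\big)
\ge\gamma_{A,t}u_2^2-\tfrac12\gamma_{B,t}(\beta^2+\mu^2\rho_t^2).
\]
By \eqref{eq:en2} with $x=q$, we get $\sum_{t\le i}\gamma_{A,t}(u_2^t)^2\le\delta^2T$. Cauchy--Schwarz gives $y_2^i\le\delta T$. Together with \eqref{eq:win} and $P'\subset Q$, this yields
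\begin{equation}\label{eq:ybounds}
y_1^k\ge0.9T,\qquad 0\le y_2^k\le2\delta T,\qquad \beta'y_3^k\le1\qquad(i<k\le N).
\end{equation}

Second, the safety residual becomes small at some time in this window. Applying \eqref{eq:en2} with $x=(1,0,0)$ and using $(u_1-1)u_1\ge-\frac14$ gives
\[
\sum_{t\le N}\gamma_{B,t}(u_3^t)^2\le2\Lambda+\tfrac14T_{A,N}\le T .
\]
Hence some $k\in(i,N]$ satisfies $(u_3^k)^2\le T/((H-1)T_{B,i})=\beta^2/100$.

Write this $u^k$ as a convex combination of a point $x\in F$, of $q'$, and of points of $V\cup\{q\}$. The last points have third coordinate at least $\beta$, so their total weight is at most $0.1$. By \eqref{eq:ybounds}, moving weight from $x$ to $q'$ changes $f+\ip{y^k}{\cdot}$, per unit of weight, by at most
\[
2\Lambda-\epsilon y_1^k+y_2^k+\beta'y_3^k\le2\Lambda+1-7\delta T<0 .
\]
By optimality of $u^k$, the weight of $x$ is zero. So $q'$ has weight at least $0.9$, which proves the claim.

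\paragraph*{Step 3: passing to the limit}
Starting from $F$, use Step~2 to construct admissible polytopes $P_1\subset P_2\subset\cdots$ and times $k_1<k_2<\cdots$ such that the run on $P_r$ has $u_2^{k_r}\ge0.9$. By Step~1 there is $d_r>0$ such that $u_2^{k_r}\ge0.8$ on every domain in $Q$ within Hausdorff distance $d_r$ of $P_r$. At each stage choose $P_{r+1}$ within distance $2^{-r}\min_{r'\le r}d_{r'}$ of $P_r$.

The closure $\DD$ of $\bigcup_rP_r$ is then within distance $d_r$ of every $P_r$. It contains $(1,0,0)$, which satisfies block $B$ and violates block $A$ by $1$. Hence $\|\bar s_A\|\le1$. The exact run on $\DD$ nevertheless satisfies
\[
\dist(C_A(u^{k_r}),\KK_A)\ge\sqrt{0.9^2+0.8^2}>1.2
\]
for every $r$. \qed

\end{document}
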